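# Tangent Bundle Frequencies: from Wrinkles to Simple Spectra and Orientability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tangent bundle filter acts on a vector field through the eigenvalues of the Connection Laplacian, which serve as frequencies. We ask which frequencies a closed manifold can have and how often they repeat. We prove that for a generic immersion in Euclidean space, of any codimension, all frequencies are simple. The only exception is that of orientable surfaces, where they are exactly double. In dimension at least three, every finite list of positive numbers occurs as the lowest frequencies of some metric. On surfaces, parity is the only constraint on the multiplicities of the lowest frequencies. Hence two frequencies separate a generic Klein bottle from every torus, while no finite number separates all Klein bottles from all tori. The proofs use a single mechanism: wrinkles of vanishing slope add a matrix potential to the Connection Laplacian. These wrinkles can be small in $C^{1,\alpha}$ for every $\alpha<1/2$, and this exponent is sharp.

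**Index Terms.** Tangent Bundle Signal Processing, Connection Laplacian, Generic Spectrum, Inverse Spectral Problems, Orientability

## I. Introduction

Convolutional architectures on graphs and manifolds are built from a shift operator, whose spectrum dictates what their filters can do. A filter has one gain per frequency, so it cannot act separately on two modes with the same frequency. For this reason the basic fact that every shift-invariant operator is a filter requires, for a symmetric shift, distinct eigenvalues [2].

Battiloro, Wang, Riess, Di Lorenzo and Ribeiro [1] extended convolution to vector fields on a manifold in $\mathbb R^p$, taking the exponential of the Connection Laplacian as the shift. Their convergence proof follows individual eigenvector fields, which are determined up to sign only when the frequencies are simple. They also report that linear tangent bundle filters tell a torus from an immersed Klein bottle with accuracy 76%, against 56% for scalar filters. This suggests the following question.

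*Which frequencies can a tangent bundle have, when do they repeat, and do they tell a torus from a Klein bottle?*

### A. Related Works

The frequencies can be estimated from samples [3], and they underlie later architectures on meshes [4] and Hilbert bundles [5].

Uhlenbeck [6] proved that the Laplace–Beltrami spectrum of a generic metric is simple; see [7] for a recent strengthening. Analogues hold in dimension three for the Dirac operator [8] and the nonzero Hodge spectrum [9]. The closest work is that of Brito and Marrocos [10], who split eigenvalues of a Connection Laplacian by perturbing the connection freely. That freedom is absent here, since the immersion determines the metric and the metric determines the connection.

Colin de Verdière [11] prescribed any finite part of the scalar spectrum in dimension at least three, and we use his method of stable multiplicities. On a given surface, scalar multiplicities are bounded [12], while those of magnetic Schrödinger operators are not [13]. For the Levi-Civita Connection Laplacian, metrics of fixed volume with large [14] or small [15] eigenvalues are known. We know of no earlier genericity or prescription theorem for this operator.

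The scalar spectrum detects orientability of closed hyperbolic surfaces [17], but the Neumann spectrum does not detect it for surfaces with boundary [16].

Our wrinkles are modelled on the corrugations of Nash [18]. The exponent $1/2$ appears in the work of De Lellis and Inauen [19] as the threshold at which an isometric embedding must respect the Levi-Civita connection. The averaging of oscillating lower-order terms into a potential is a classical effect in homogenization [20].

### B. Contributions

We first show that wrinkling adds to the Connection Laplacian any potential from an explicit cone (Theorem 1). We then determine the generic multiplicities in every dimension, even among hypersurfaces (Theorem 2), and prescribe the lowest frequencies with their multiplicities (Theorem 3). On surfaces the prescribed values must lie in a narrow band, and a universal inequality on the sphere shows that some such restriction is necessary. Finally, we apply the results to orientability, and show that the whole spectrum detects it in variable negative curvature.

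### C. Paper Outline

Section II fixes the notation. Sections III, IV and V treat wrinkles, generic frequencies and prescribed frequencies. Section VI discusses orientability, and Section VII concludes. The main proofs are in the Appendix.

## II. Preliminary Definitions

### A. Frequencies and Filters

Throughout, $\mathcal M$ is a closed connected smooth manifold of dimension $d\ge2$, possibly non-orientable. Metrics and immersions are smooth. An immersion $\iota:\mathcal M\to\mathbb R^p$ induces a metric $g$, and every metric is induced by an embedding when $p$ is large [18].

Let $\nabla$ be the Levi-Civita connection and $\Delta=-\nabla^*\nabla$ the Connection Laplacian on real vector fields. We write $L=-\Delta$ and $Q_g(F)=\int|\nabla F|^2dv$.

**Definition 1 (Frequencies and Filters [1]).** The frequencies $0\le\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $L$, repeated according to multiplicity. The filter with real frequency response $\hat h$ is $\hat h(L)$. The FIR filters are the finite sums $\sum_kh_ke^{k\Delta}$.

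On an oriented surface, the rotation $J$ by a right angle is parallel. It therefore commutes with $L$, and every multiplicity is even.

**Definition 2 (Forced Multiplicity).** We set $\mu=2$ if $\mathcal M$ is an orientable surface, and $\mu=1$ otherwise.

### B. Comparing Metrics

Fix $g$, and let $g'$ be another metric. Let $b$ be the positive symmetric endomorphism with $g'(bu,bv)=g(u,v)$, and let $\varrho=dv_{g'}/dv_g$. Then $b^{-1}\nabla'b=\nabla+A$, where $A$ is a one-form with skew-symmetric values. The $g'$-energy of $bF$ is

$$Q_{g'}(F)=\int g'^{kl}\big\langle(\nabla_k+A_k)F,(\nabla_l+A_l)F\big\rangle\,\varrho\,dv.\tag{1}$$

The unitary map $F\mapsto\varrho^{-1/2}bF$ carries the resolvent $(L_{g'}+1)^{-1}$ to the fixed space $L^2(T\mathcal M,g)$, where it reads

$$R(g')=\varrho^{1/2}(Q_{g'}+\varrho)^{-1}\varrho^{1/2}.\tag{2}$$

Here forms are viewed as operators $H^1\to H^{-1}$. When $\mu=2$, every $R(g')$ commutes with the rotation $J$ of $g$.

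## III. Wrinkles and Potentials

**Definition 3 (Admissible Potential).** A potential is a continuous field $V$ of symmetric endomorphisms of $T\mathcal M$. It is admissible if, at every point,

$$0\le V\le\tfrac12(\operatorname{tr}V)\,I.$$

The polytope $\{v\in[0,1]^d:\sum v_i=2\}$ has vertices $e_i+e_j$, $i<j$. So the condition says that $V(x)$ is a nonnegative combination of orthogonal projections onto two-dimensional planes, and $\binom d2$ planes suffice. For $d=2$ the admissible potentials are the nonnegative scalars. For $d\ge3$ the identity is an interior point of the cone.

**Theorem 1 (Wrinkles).** Let $\iota:\mathcal M\to\mathbb R^p$ be an immersion with metric $g$, and let $V_1,\dots,V_k$ be admissible. Let $0<\alpha<1/2$ and $\varepsilon>0$. There are smooth maps $w_j:\mathcal M\to\mathbb R^p$ with $\sum_j\|w_j\|_{C^{1,\alpha}}<\varepsilon$ such that, for all $t\in[0,1]^k$, the map $\iota_t=\iota+\sum_jt_jw_j$ is an immersion whose metric $g_t$ satisfies

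$$\|g_t-g\|_\infty<\varepsilon,\qquad\Big\|R(g_t)-\Big(L+\sum_jt_j^4V_j+1\Big)^{-1}\Big\|<\varepsilon.$$

If $\iota$ is an embedding, so is each $\iota_t$.

*Proof.* See Appendix A.

**Remark 1.** Take $V=cI$ and $t=1$. As $\varepsilon\to0$, any filter whose response $\hat h$ is continuous and has a limit at infinity converges in norm to the filter with response $\hat h(\lambda+c)$ on the original manifold. The Laplace–Beltrami and Hodge eigenvalues, in contrast, converge to their original values, because the metrics converge uniformly [21]. Wrinkles that scalar filters cannot see can therefore make the output of a lowpass tangent bundle filter arbitrarily small.

The effect disappears above the exponent $1/2$.

**Proposition 1 (Sharp Exponent).** Let $\iota$ be an immersion and $1/2<\alpha<1$. There are $C,\delta_0>0$ such that every smooth $\iota'$ with $\delta=\|\iota'-\iota\|_{C^{1,\alpha}}\le\delta_0$ satisfies

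$$|\lambda_i(\iota')-\lambda_i(\iota)|\le C\delta\,(1+\lambda_i(\iota))\quad\text{for all }i.$$

*Proof.* See Appendix D.

## IV. Generic Frequencies

We call a property generic if it holds on a countable intersection of open dense sets in the $C^\infty$ topology.

**Theorem 2 (Generic Multiplicities).** For a generic immersion of $\mathcal M$ in any fixed $\mathbb R^p$, every frequency has multiplicity exactly $\mu$. The same holds for a generic embedding and for a generic metric. More precisely, for every $n$ the condition $\lambda_{\mu n}<\lambda_{\mu n+1}$ is open and dense in each of these spaces.

*Proof.* See Appendix B.

The usual proofs of such results use the first variation of an eigenvalue with respect to the metric. We instead split the eigenvalue by a wrinkle, which is large in $C^2$. Analyticity in the amplitude then gives a splitting perturbation that is small in $C^\infty$.

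**Corollary 1 (Shift-Invariant Operators).** If $\mathcal M$ is not an orientable surface, then for a generic immersion every bounded operator on $L^2$ that commutes with $e^\Delta$ is a strong limit of FIR filters. On an orientable surface this fails for every metric.

*Proof.* If the spectrum is simple, such an operator is diagonal in the eigenbasis, with bounded entries $c_i$. The points $e^{-\lambda_i}$ are distinct, so by the Weierstrass theorem there are polynomials $q_n$, uniformly bounded on $[0,1]$, with $q_n(e^{-\lambda_i})\to c_i$ for each $i$. Then $q_n(e^\Delta)$ converges strongly to the operator. On an orientable surface, $J$ commutes with $e^\Delta$ and is skew, whereas strong limits of filters are symmetric. ∎

## V. Prescribed Frequencies

**Theorem 3 (Prescription).** Let $N\ge1$.

1. If $d\ge3$, then for every list $0<a_1\le\dots\le a_N$ there is a metric on $\mathcal M$ with $\lambda_n=a_n$ for all $n\le N$.
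2. If $d=2$, there is $\eta>0$ such that for every list $0<a_1\le\dots\le a_N\le(1+\eta)a_1$ there is a metric on $\mathcal M$ with $\lambda_{\mu n}=a_n$ for all $n\le N$.

*Proof.* See Appendix C.

In particular, any finite sequence of positive multiples of $\mu$ occurs as the multiplicities of the lowest distinct frequencies. Cheng's bound [12] thus has no analogue for vector fields, even on the sphere.

Some restriction on the values is needed when $d=2$, because of the following inequality of Payne–Pólya–Weinberger type [22]. We have not optimized the constant.

**Proposition 2 (Universal Gap Bound).** Every metric on the two-sphere satisfies $\lambda_3\le10^5\lambda_1$.

*Proof.* See Appendix E.

## VI. Frequencies and Orientability

**Corollary 2 (Torus and Klein Bottle).** Every orientable surface has $\lambda_1=\lambda_2$, while an open dense set of immersions of any non-orientable surface in $\mathbb R^3$ has $\lambda_1<\lambda_2$. However, for every $N$, any two closed surfaces carry metrics with the same first $N$ frequencies.

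*Proof.* Apply Theorem 2 with $n=1$, and Theorem 3 with $a_1=\dots=a_N=1$. ∎

**Remark 2.** Corollary 2 concerns the continuous operator. The sheaf used in the experiment of [1] also links the two sheets of the Klein bottle along its self-intersection, so we do not claim to explain the accuracies reported there.

In negative curvature the whole spectrum decides the question, with no genericity assumption.

**Proposition 3 (Negative Curvature).** Two closed connected negatively curved surfaces with the same frequencies are both orientable or both non-orientable.

*Proof.* See Appendix F.

## VII. Conclusions

The rotation of an oriented surface is the only cause of repeated tangent bundle frequencies that survives perturbation. Apart from it, the frequencies are generically simple, and any finite pattern of multiplicities can be arranged. Two questions remain open. We have not determined exactly which lists of values occur on a given surface. We also do not know whether the whole spectrum detects orientability for arbitrary metrics on surfaces.

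## Appendix

### A. Proof of Theorem 1

We write $\rightharpoonup$ for bounded weak-$*$ convergence in $L^\infty$. The unit ball of $H^1$ is compact in $L^2$, so

$$Y_\tau\rightharpoonup0\quad\Longrightarrow\quad\sup_{\|F\|_{H^1}\le1}\Big|\int\langle Y_\tau F,F\rangle\,dv\Big|\to0.\tag{3}$$

By (2), it suffices to make $g_t-g$ uniformly small and $Q_{g_t}$ close to $Q_g+\sum t_j^4V_j$ in the norm of forms on $H^1$.

**Step 1: one wrinkle.** On a small ball choose a unit normal field $\nu$, which exists because $p>d$. Choose a smooth compactly supported amplitude $a$, and phases $\varphi_1,\varphi_2$ whose gradients $\xi_1,\xi_2$ are linearly independent unit fields. Put $s_j=\sin\tau\varphi_j$, $c_j=\cos\tau\varphi_j$, and

$$f=\tau^{-3/2}a\,(c_1+c_2),\qquad w=f\nu.$$

As $\tau\to\infty$ we have $\|w\|_{C^{1,\alpha}}=O(\tau^{\alpha-1/2})$, and

$$df=-\tau^{-1/2}a(s_1\xi_1+s_2\xi_2)+O(\tau^{-3/2}),$$

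$$\nabla^2f=-\tau^{1/2}a(c_1\,\xi_1\otimes\xi_1+c_2\,\xi_2\otimes\xi_2)+O(\tau^{-1/2}).$$

The metric of $\iota+tw$ is $g+h$, where

$$h=t^2\,df\otimes df+2tf\langle d\iota,d\nu\rangle+t^2f^2\langle d\nu,d\nu\rangle.$$

The last two terms are $O(\tau^{-1/2})$ in $C^1$. Also $h=O(\tau^{-1})$ and $\nabla h=O(1)$. All these bounds are uniform in $t\in[0,1]$.

Christoffel's formula and $b=(I+h)^{-1/2}$ give, in an orthonormal frame,

$$(A_k)_{ij}=\tfrac12(\nabla_jh_{ik}-\nabla_ih_{jk})+O(|h||\nabla h|)=\tfrac{t^2}2(f_if_{jk}-f_jf_{ik})+O(\tau^{-1/2}).$$

Hence $A=t^2B+O(\tau^{-1/2})$, where

$$B_k=\tfrac12a^2X_k\,\Omega,\qquad X=s_1c_2\,\xi_2-s_2c_1\,\xi_1,\qquad\Omega=\xi_1\otimes\xi_2-\xi_2\otimes\xi_1.$$

By (1),

$$Q_{g+h}(F)=Q_g(F)+2t^2\!\int\langle\nabla F,BF\rangle+t^4\!\int|BF|^2+O(\tau^{-1/2})\|F\|_{H^1}^2.\tag{4}$$

**Step 2: averaging.** For integers $(k_1,k_2)\ne0$, the phase $k_1\varphi_1+k_2\varphi_2$ has no critical points, so $e^{\mathrm i\tau(k_1\varphi_1+k_2\varphi_2)}\rightharpoonup0$. It follows that $B\rightharpoonup0$ and $|X|^2\rightharpoonup\frac12$. By (3), the form $\int|BF|^2$ converges in norm to the form of the potential

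$$\tfrac18\,a^4\,\Omega^T\Omega.\tag{5}$$

The term of order $\tau$ in $\operatorname{div}X$ is $\tau s_1s_2(|\xi_1|^2-|\xi_2|^2)$, which is zero. So $\operatorname{div}B$ is bounded, and therefore $\operatorname{div}B\rightharpoonup0$.

Let $F_\tau$ be any bounded sequence in $H^1$. Along a subsequence it converges in $L^2$ to some $F\in H^1$, and

$$\int\langle\nabla F_\tau,BF_\tau\rangle=\int\langle\nabla F_\tau,BF\rangle+o(1)=-\int\Big\langle F_\tau,(\operatorname{div}B)F+\sum_kB_k\nabla_kF\Big\rangle+o(1).$$

The right side pairs a strongly convergent sequence with a weakly null one, so it tends to zero. Thus the cross term in (4) tends to zero in norm. The wrinkle therefore adds $t^4$ times the potential (5). Wrinkles with disjoint supports add the sum of their potentials.

**Step 3: mixing.** Given a small $\delta>0$, use Vitali's theorem to choose finitely many disjoint geodesic balls of radius less than $\delta$ that cover all but $\delta$ of the volume. Let $C$ be one of them, with center $x$ and radius $r$. Write

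$$V_j(x)=\sum_lq_{jl}\Pi_{jl},$$

with $q_{jl}\ge0$ and at most $\binom d2$ plane projections $\Pi_{jl}$. Inside $C$ choose disjoint balls $C_{jl}$ of radius $cr$, where $c>0$ depends only on $k$ and $d$.

Let $e_1,e_2$ be an orthonormal basis of the range of $\Pi_{jl}$, and let $r_0$ be half the injectivity radius. On $C_{jl}$ take as phases the distances from $\exp_x(-r_0e_1)$ and $\exp_x(-r_0e_2)$. Then $\Omega^T\Omega=\Pi_{jl}+O(\delta)$ in a radially parallel frame. Take as amplitude a rescaled bump with $\frac18\int a^4=q_{jl}\operatorname{vol}(C)$. These amplitudes are bounded independently of $\delta$.

For each $j$, the sum of the potentials (5) over all $C$ and $l$ converges weak-$*$ to $V_j$ as $\delta\to0$. By (3) it converges in the norm of forms. Let $w_j$ be the sum of the corresponding wrinkles. Choosing first $\delta$ small and then $\tau$ large proves the estimates. The remaining claims hold because immersions and embeddings are open in $C^1$. ∎

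### B. Proof of Theorem 2

The condition $\lambda_{\mu n}<\lambda_{\mu n+1}$ is open by continuity of the eigenvalues. Suppose that it fails on a nonempty open set $\mathcal U$ of immersions. Choose $\iota\in\mathcal U$ for which the multiplicity $m$ of $\lambda=\lambda_{\mu n}$ is smallest, and let $E$ be the eigenspace. Then $m>\mu$.

**Step 1: some admissible potential has a non-scalar compression to $E$.** Suppose not, and let $u,v\in E$ be orthonormal. Testing with potentials concentrated near a point gives

$$\langle\Pi u,u\rangle=\langle\Pi v,v\rangle,\qquad\langle\Pi u,v\rangle=0\tag{6}$$

at every point, for every plane projection $\Pi$.

Let $d\ge3$. For orthonormal $e_1,e_2,e_3$ we have $2e_1\otimes e_1=\Pi_{12}+\Pi_{13}-\Pi_{23}$. So (6) gives $\langle u,e\rangle^2=\langle v,e\rangle^2$ and $\langle u,e\rangle\langle v,e\rangle=0$ for every unit vector $e$. This forces $u=0$, a contradiction.

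Let $d=2$. Then (6) says that $|u|=|v|$ and $u\perp v$ pointwise. Work on $\mathcal M$ if it is orientable, and otherwise on its connected orientation cover. On a small disc where $u\ne0$ we have $v=\pm Ju$ with a fixed sign. An eigenvector field that vanishes on an open subset of a connected manifold vanishes identically [23], so $v=\pm Ju$ everywhere.

If $\mathcal M$ is orientable, this holds for every unit $v\in E$ orthogonal to $u$, so $m=2=\mu$. If it is not, the deck transformation preserves $u$ and $v$ and reverses $J$, so $v=0$. Both cases are contradictions.

**Step 2: splitting.** Let $V$ be the potential from Step 1. Replace it by a small positive multiple, so that $\|V\|_\infty$ is less than a quarter of the distance from $\lambda$ to the other eigenvalues. By first-order perturbation theory [24], we may also assume that the $m$ eigenvalues of $L+V$ near $\lambda$ are not all equal.

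Apply Theorem 1 with $k=1$ and $\varepsilon$ small. A fixed circle around $(1+\lambda)^{-1}$ then avoids the spectrum of $R(g_t)$ and encloses exactly $m$ of its eigenvalues, for all $t\in[0,1]$. At $t=1$ these eigenvalues are not all equal. Let $P_t$ be the corresponding Riesz projection, and set

$$D(t)=m\operatorname{tr}\big(R(g_t)^2P_t\big)-\big(\operatorname{tr}R(g_t)P_t\big)^2.$$

This vanishes exactly when the $m$ eigenvalues coincide, so $D(1)\ne0$. The metric $g_t$ is polynomial in $t$. By (1) and (2), $R(g_t)$ is real-analytic on a neighborhood of $[0,1]$, and hence so are $P_t$ and $D(t)$.

For small $t$, however, $\iota_t$ lies in $\mathcal U$. The minimality of $m$ then gives $D(t)=0$ for all small $t$, contradicting analyticity.

This proves density among immersions, and hence among embeddings, which form an open subset. For metrics, choose $g$ of minimal multiplicity in the open set and apply the same argument to an isometric embedding of $g$. Intersecting over all $n$ gives the first assertion. ∎

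### C. Proof of Theorem 3

We use the following *penalization principle*. Let $Q$ be a closed nonnegative form with compact resolvent, and let $W\ge0$ be bounded. As $s\to\infty$, the resolvents of $Q+sW$ decrease strongly to the resolvent of the restriction of $Q$ to $\ker W$, extended by zero on the orthogonal complement of its domain [25]. By Dini's theorem on the weakly compact unit ball, the convergence is in norm. It is also uniform when a compact family of nonnegative potentials is added to $Q$.

For a finite-dimensional space $E$ of fields, let $\mathcal S(E)$ be the space of symmetric operators on $E$. When $\mu=2$ we require them to commute with $J$.

**Lemma 1 (Realization).** Let $V,W$ be admissible, and let $H$ be the operator of the form $Q_g+V$ on $H^1\cap\ker W$. Let $E$ be the span of its first $n$ eigenvector fields, where $\lambda_n(H)<\lambda_{n+1}(H)$. Suppose that $\mathcal P$ is a finite-dimensional space of potentials such that

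- $V+Y$ is admissible for all small $Y\in\mathcal P$;
- compression to $E$ maps $\mathcal P$ onto $\mathcal S(E)$.

Then the spectrum of every element of $\mathcal S(E)$ close enough to $H|_E$ is the list of the first $n$ frequencies of some metric on $\mathcal M$.

*Proof.* Passing to a subspace of $\mathcal P$, assume that compression is an isomorphism. Let $R_Y$ be the resolvent at $-1$ of $Q_g+V+Y$ on $H^1\cap\ker W$, extended by zero.

For a compact symmetric operator $R$ near $R_0$, project $E$ onto the span of the top $n$ eigenvectors of $R$, and let $U$ be the isometric polar factor of this map. Put

$$\Phi(R)=(U^*RU)^{-1}-I.$$

The map $\Phi$ is smooth, and it sends all the resolvents considered here to $\mathcal S(E)$. The eigenvalues of $\Phi(R(g'))$ are the first $n$ frequencies of $g'$.

At $Y=0$, the derivative of $R_Y$ is $-R_0YR_0$, and the derivative of $U$ maps $E$ into $E^\perp$. So the derivative of $Y\mapsto\Phi(R_Y)$ is compression to $E$. This map is therefore a diffeomorphism on a small simplex $\Sigma\subset\mathcal P$ containing $0$ in its interior. By degree theory there is $\rho>0$ such that every continuous map on $\Sigma$ within $\rho$ of it takes every value within $\rho$ of $\Phi(R_0)=H|_E$.

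For large $s$, the resolvent of $L+V+Y+sW$ is close to $R_Y$, uniformly on $\Sigma$. Let $Y_j$ be the vertices of $\Sigma$, and $y_j$ the barycentric coordinates of $Y$. Apply Theorem 1 to an isometric embedding of $g$, with $V_j=V+Y_j+sW$ and $t_j=y_j^{1/4}$. For $s$ large and $\varepsilon$ small, $Y\mapsto\Phi(R(g_t))$ is a continuous map of the required kind. ∎

**Proof of part 1.** We build $N$ scalar problems that overlap in pairs with orthogonal polarizations.

*The building block.* Take a cubical flat torus $T^d$ so small that its first nonzero scalar eigenvalue exceeds $a_N$. Remove the image of the $(d-2)$-skeleton of the fundamental cube. What remains is the interior of a ball with $d$ orientable one-handles.

The removed set has codimension two, hence zero capacity. So a sufficiently large compact handlebody $D$ in the remainder has first scalar Dirichlet eigenvalue in $(0,a_1)$. Its second eigenvalue exceeds $a_N$ by domain monotonicity. The block $D$ carries a parallel unit field. Since $d\ge3$, it embeds smoothly in a ball as a neighborhood of a graph.

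*The arrangement.* Place disjoint copies $D_1,\dots,D_N$ in $\mathcal M$, together with further disjoint closed balls $B_{ij}=B_{ji}$, one for each pair $i\ne j$. Choose a metric $g$ that is the given flat metric on each $D_i$ and is Euclidean on each $B_{ij}$.

Thicken $D_i$ slightly and extend a thin finger from it into each $B_{ij}$. This gives smooth connected domains $G_i\supset D_i$. Since $d\ge3$, we can arrange that $G_i\cap G_j\ne\emptyset$, that $\overline G_i\cap\overline G_j$ lies in the interior of $B_{ij}$, and that no other $\overline G_l$ meets $B_{ij}$.

Interpolating along the fingers, choose a smooth unit field $e_i$ near $\overline G_i\cup\bigcup_jB_{ij}$ that is parallel on $D_i$ and on each $B_{ij}$, with $e_i\perp e_j$ on $B_{ij}$. Let $\omega_i\ge0$ be continuous and positive exactly on $G_i\setminus\bigcup_{j\ne i}\overline G_j$. The potential

$$W=\operatorname{dist}\Big(\cdot,\bigcup_iG_i\Big)I+\sum_i\omega_i\,(I-e_i\otimes e_i)$$

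is admissible, because $d-1\ge2$.

*Decoupling.* A field $F\in H^1\cap\ker W$ vanishes outside $\bigcup G_i$, and it is a multiple of $e_i$ wherever only $G_i$ is present. In particular $\langle F,e_i\rangle=0$ on $B_{ij}\setminus G_i$. These fields are therefore exactly the sums

$$F=\sum_if_ie_i+F_0,\qquad f_i\in H_0^1(G_i),$$

where $F_0\in H^1$ is supported in the overlaps and is orthogonal to $e_i$ and $e_j$ in $B_{ij}$. The fields $e_i,e_j$ are parallel there. So for a scalar potential $V=qI$, both the norm and the form split along this sum, and the $i$-th part of the form is

$$\int_{G_i}|df_i|^2+(|\nabla e_i|^2+q)f_i^2.\tag{7}$$

*Tuning.* Let $\chi_i\ge0$ equal $1$ on $D_i$ and be supported in $G_i$ away from the balls. Take

$$q=\sum_i\beta_i\chi_i+s\operatorname{dist}\Big(\cdot,\bigcup_iD_i\Big),\qquad0\le\beta_i\le a_N.$$

By penalization, the eigenvalues of (7) tend, as $s\to\infty$, to the Dirichlet eigenvalues of $D$ plus $\beta_i$. Fix $s$ large. Then the second eigenvalue of each form (7), and the whole spectrum of the $F_0$ part, exceed $a_N$. The first eigenvalue of (7) is below $a_1$ at $\beta_i=0$ and above $a_N$ at $\beta_i=a_N$. Choose $\beta_i>0$ so that it equals $a_i$.

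The first $N$ eigenvalues of $H$ are now $a_1,\dots,a_N$, followed by a gap. The eigenvector fields are $f_ie_i$, with $f_i>0$ on $G_i$. Let $\mathcal P$ be spanned by the potentials

$$\chi_iI,\qquad\chi_{ij}(e_i\otimes e_j+e_j\otimes e_i),$$

where $\chi_{ij}\ge0$ is a nonzero bump supported in $G_i\cap G_j$. Their compressions are positive multiples of the standard basis of symmetric matrices. Small perturbations from $\mathcal P$ keep $V$ admissible, since $\beta_i>0$, since $q>0$ on $B_{ij}$, and since $I$ is interior to the cone. Lemma 1 applies.

**Proof of part 2.** Here only scalar potentials are available, and we separate the states by angular frequency.

*The band.* Put $k_j=4^j$, and choose disjoint closed intervals $I_1,\dots,I_N\subset(0,1)$. Let $\psi>0$ be smooth and even on $[-1,1]$, with $\psi'=-k_j$ on $I_j$. Consider the metric $dr^2+\psi(r)^2d\theta^2$ on an annulus, where $\theta\in\mathbb R/2\pi\mathbb Z$. We take $0<r<1$ if $\mathcal M$ is orientable, and $-1<r<1$ otherwise.

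In the frame $(\partial_r,\psi^{-1}\partial_\theta)$, a vector field is a complex function $u$, with $\nabla u=du+\mathrm i\psi'u\,d\theta$. For a radial potential $q$, the Dirichlet problem splits into the modes $u=f(r)e^{\mathrm ik\theta}$, with forms

$$\int\Big(|f'|^2+\Big[\frac{(k+\psi')^2}{\psi^2}+q\Big]|f|^2\Big)\psi\,dr.$$

On the ring $r\in I_j$, the lowest Dirichlet eigenvalue $\kappa_j$ of $L+1$ is simple over $\mathbb C$ and lies in the mode $k_j$. On the mirror ring it lies in the mode $-k_j$. Let $\gamma>0$ be a lower bound for the gaps above these eigenvalues, and fix $\Lambda>\gamma+\max\kappa_j$.

*Tuning.* Take cutoffs $\chi_j\ge0$ with disjoint supports in $(0,1)$, equal to $1$ on $I_j$, and set

$$q=1+\sum_j\beta_j\chi_j(|r|)+s\operatorname{dist}\Big(|r|,\bigcup_jI_j\Big),\qquad|\kappa_j+\beta_j-\Lambda|\le\gamma/3.$$

Let $s\to\infty$. By penalization, uniformly in $\beta$, the lowest eigenvalue of the mode $k_j$ tends to $\kappa_j+\beta_j$, and its normalized ground state $f_j$ concentrates on $I_j$. On the larger annulus the mode $-k_j$ has the same eigenvalue, with ground state $\check f_j(r)=f_j(-r)$. All other eigenvalues eventually exceed $\Lambda+\gamma/2$.

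Fix $s$ large. By the Poincaré–Miranda theorem, some $\beta$ makes all these lowest eigenvalues equal to $\Lambda$. Each $f_j$ is a Sturm–Liouville ground state, so it is positive on the whole open interval.

*Compressions.* In the orientable case the ground space $E$ consists of the fields $u=\sum_jc_jf_je^{\mathrm ik_j\theta}$, with $c\in\mathbb C^N$.

In the non-orientable case we pass to the Möbius band $(r,\theta)\sim(-r,\theta+\pi)$. Its fields satisfy $u(-r,\theta+\pi)=-\overline{u(r,\theta)}$, so $E$ consists of

$$u=\sum_j\big(c_jf_je^{\mathrm ik_j\theta}-\bar c_j\check f_je^{-\mathrm ik_j\theta}\big),\qquad c\in\mathbb C^N.$$

For these fields,

$$|u|^2=\sum_{j,l}c_j\bar c_l(f_jf_l+\check f_j\check f_l)e^{\mathrm i(k_j-k_l)\theta}-2\operatorname{Re}\sum_{j,l}c_jc_lf_j\check f_l\,e^{\mathrm i(k_j+k_l)\theta}.$$

In the orientable case the same formula holds without the terms containing $\check f$.

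The integers $k_j-k_l$ for $j>l$ and $k_j+k_l$ for $j\ge l$ are positive, even and pairwise distinct. For each such integer $k$ that occurs in $|u|^2$, the potentials $\cos k\theta$ and $\sin k\theta$ extract the real and imaginary parts of one monomial $c_j\bar c_l$ or $c_jc_l$. The coefficient is nonzero because the $f_j$ are positive. By concentration, the compressions of the potentials $\chi_j(|r|)$ span the forms $|c_1|^2,\dots,|c_N|^2$.

We thus obtain all Hermitian forms in the orientable case, and all real quadratic forms otherwise. In both cases this is $\mathcal S(E)$.

*Conclusion.* Embed the annulus or the Möbius band in $\mathcal M$. Extend the metric and the scalar potentials, keeping $q\ge1$, and let $W$ be the distance to the band times $I$. Lemma 1 realizes every list of $2N$ numbers close to $\Lambda$, subject to being doubled when $\mu=2$. When $\mu=1$, pad the given list by repeating $a_N$. Rescaling the metric completes the proof. ∎

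### D. Proof of Proposition 1

Let $P,P':\mathcal M\to\mathbb R^{p\times p}$ be the tangent projections of $\iota,\iota'$. Then $\|P'-P\|_{C^\alpha}\le C\delta$, and the Levi-Civita connections are $P\circ d$ and $P'\circ d$.

Apply the scalar heat semigroup of $g$ entrywise, and set

$$E_s=(1-s)\,e^{s^2\Delta_0}(P'-P),\qquad0\le s\le1.$$

The standard smoothing estimates give $|E_s|\le C\delta$ and $|dE_s|+|\partial_sE_s|\le C\delta s^{\alpha-1}$. Let $P_s$ be the spectral projection of $P+E_s$ for its $d$ eigenvalues near $1$. Then $P_0=P'$, $P_1=P$, and

$$|\partial_sP_s|\le C\delta s^{\alpha-1},\qquad|dP_s|\le Cs^{\alpha-1}.$$

The ranges of the $P_s$ form a bundle over $\mathcal M\times[0,1]$. Its projected connection has mixed curvature $P_s[\partial_sP_s,dP_s]P_s$, of size at most $C\delta s^{2\alpha-2}$.

Identify the two end bundles by parallel transport in $s$, which is an isometry. Their connections then differ by the integral over $s$ of the mixed curvature, which is at most $C\delta/(2\alpha-1)$. The metrics also differ by $O(\delta)$. So the energies differ by at most $C\delta(Q_g(F)+\|F\|^2)$, and the $L^2$ norms by a factor $1+O(\delta)$. The min–max principle gives the claim. ∎

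### E. Proof of Proposition 2

Let $u$ be a first eigenvector field with $\|u\|=1$. Put $\lambda=\lambda_1$, which is positive because the sphere has no nonzero parallel field. We may assume that $\Gamma=\lambda_3-\lambda_1>0$. Let $\sigma$ be the probability measure $|u|^2dv$.

For real Lipschitz $f$, integration by parts gives $Q_g(fu)=\lambda\|fu\|^2+\int|df|^2d\sigma$. If $\int f\,d\sigma=0$, then $fu$ is orthogonal to $u$ and $Ju$. Hence

$$\Gamma\operatorname{Var}_\sigma f\le\int|df|^2d\sigma.\tag{8}$$

Let $m>0$ be a $\sigma$-median of $|u|$, and put $\zeta=\big(1-2\big||u|/m-1\big|\big)_+$. This function is supported where $m/2\le|u|\le3m/2$. Since $|d|u||\le|\nabla u|$, we have $\int|d\zeta|^2d\sigma\le9\lambda$.

A function that vanishes on a set of measure at least $\frac12$ has mean square at most twice its variance. The function $1-\zeta$ is the sum of two such functions, carried by $\{|u|<m\}$ and $\{|u|>m\}$. So (8) gives

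$$\|1-\zeta\|_{L^2(\sigma)}\le\sqrt{18\lambda/\Gamma}.\tag{9}$$

Moreover $|\operatorname{div}(\zeta u)|\le5|\nabla u|$, and the support of $\zeta$ has area at most $4/m^2$. Therefore

$$\int|\operatorname{div}(\zeta u)|\,dv\le10\sqrt\lambda/m.\tag{10}$$

On the sphere there is an orthogonal decomposition $u=\nabla a+J\nabla a'$. Replacing $u$ by $Ju$ if necessary, assume that $\int\langle u,\nabla a\rangle=\|\nabla a\|^2\in[\frac12,1]$.

Let $T$ be truncation at the levels $\pm K$, where $K=m/(40\sqrt\lambda)$. Add a constant to $a$ so that $f=\zeta\,T(a)$ has $\sigma$-mean zero. Then

$$\|df\|_{L^2(\sigma)}\le3K\sqrt\lambda+\tfrac32m=63K\sqrt\lambda,$$

so $\|f\|_{L^2(\sigma)}\le63K\sqrt{\lambda/\Gamma}$ by (8). Now

$$\tfrac12\le\int(1-\zeta)\langle u,\nabla a\rangle+\int_{|a|\ge K}\zeta\langle u,\nabla a\rangle-\int T(a)\operatorname{div}(\zeta u).$$

By Cauchy–Schwarz and (9), the first term is at most $5\sqrt{\lambda/\Gamma}$. The second is at most $\|f\|_{L^2(\sigma)}/K\le63\sqrt{\lambda/\Gamma}$. By (10), the third is at most $\frac14$. Thus $\Gamma\le272^2\lambda$, and $\lambda_3\le10^5\lambda_1$. ∎

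### F. Proof of Proposition 3

For an oriented closed geodesic $\gamma$, let $\ell_\gamma$ be its length, $\ell_\gamma^\#$ its primitive length, $P_\gamma$ its linearized Poincaré map and $\mathrm{Hol}_\gamma$ its holonomy. Put $w_\gamma=\ell_\gamma^\#|\det(I-P_\gamma)|^{-1/2}$. We use two known facts about closed connected negatively curved surfaces.

1. The leading singularity of $\sum_je^{-\mathrm it\sqrt{\lambda_j}}$ at $t=T>0$ has coefficient $\sum_{\ell_\gamma=T}w_\gamma\operatorname{tr}\mathrm{Hol}_\gamma$, up to a universal nonzero constant. This is the Duistermaat–Guillemin formula [26]; see [27] for Connection Laplacians.
2. Let $e^{U_\gamma}$ be the modulus of the expanding eigenvalue of $P_\gamma$. The product $\zeta(s)=\prod(1-e^{-U_\gamma/2-s\ell_\gamma})^{-1}$ over primitive geodesics has a finite abscissa of convergence $s_0$, and it extends near $s_0$ with a simple pole there [28].

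By the first fact, the frequencies determine the series

$$Z(s)=\sum_\gamma w_\gamma\,(\operatorname{tr}\mathrm{Hol}_\gamma)\,e^{-s\ell_\gamma}.$$

The holonomy fixes the tangent vector of $\gamma$. Its trace is therefore $2$ if $\gamma$ preserves orientation, and $0$ otherwise.

Let $X$ be $\mathcal M$ in the orientable case, and its connected orientation cover otherwise. Let $Z_X(s)=\sum w_\gamma e^{-s\ell_\gamma}$, summed over the closed geodesics of $X$. We claim that $Z=\mu Z_X$. This is clear when $\mathcal M$ is orientable.

In the other case, the points of period $T$ of the geodesic flow of $X$ doubly cover those points of period $T$ over $\mathcal M$ whose geodesic preserves orientation. The factor $\ell^\#_\gamma$ is the length of the periodic orbit, so the coefficient of $e^{-sT}$ in $Z_X$ is twice the sum of $w_\gamma$ over those geodesics. This proves the claim.

On $X$ we have $|\det(I-P_\gamma)|^{1/2}=e^{U_\gamma/2}(1-e^{-U_\gamma})$, and $U_\gamma\ge c\,\ell_\gamma$ for some $c>0$. Hence $Z_X$ differs from $-\zeta_X'/\zeta_X$ by a series that converges for $s>s_0-c$. By the second fact, $s_0$ is the abscissa of convergence of $Z$, and

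$$\lim_{s\downarrow s_0}(s-s_0)Z(s)=\mu.$$

So the frequencies determine $\mu$. ∎
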